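# AN ELEMENTARY PROOF OF THE ELDÉN–SIMONCINI RESIDUAL ESTIMATES FOR GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete ill-posed problems lead to block triangular linear systems in which a nonsingular leading block is spectrally separated from a trailing block with small eigenvalues. For GMRES in exact arithmetic with a zero starting guess, Eldén and Simoncini bounded the residual of such a system in terms of the residuals of the two blocks and the resolvent of the trailing block on a circle enclosing its eigenvalues. Their proof treats two phases of the iteration separately, each by a matrix Cauchy integral. It is shown here that both bounds, with the same constants, are cases of one inequality that follows from finite geometric sums and the decay of matrix powers. No integration or functional calculus is needed. Their other residual estimate, stated in terms of a Krylov basis, is obtained in a few lines as well.

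## 1. Introduction

When an ill-posed problem is discretized, and especially when it is then given a singular preconditioner, the coefficient matrix has many eigenvalues close to zero. After a unitary change of variables the system reads

$$
Bd=c,\qquad B=\begin{bmatrix}L_1&G\\0&L_2\end{bmatrix},\qquad c=\begin{bmatrix}c^{(1)}\\c^{(2)}\end{bmatrix},\tag{1.1}
$$

where $L_1$ is nonsingular and $L_2$ carries the small eigenvalues. Eldén and Simoncini [3] explained how GMRES [8] behaves on (1.1). Their main result, [3, Theorem 4.6], bounds the early residuals by those of a system with matrix $L_1$ plus a term due to $c^{(2)}$. Once that system is solved, the bound passes to the residuals of a system with matrix $L_2$.

The proof in [3], which follows ideas of Campbell, Ipsen, Kelley and Meyer [2], splits the residual along two invariant subspaces. In each of the two phases it then represents a polynomial in $L_2$ by a Cauchy integral. The same representation underlies the pseudospectral bounds of Trefethen [9] and their localized versions, due to Embree [4, Section 2.3]. A recent account of GMRES that discusses [3] is given in [5]. We know of no earlier proof of the theorem other than the original one.

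The aim of this note is to obtain the residual theory of [3] with fewer tools. Under the hypotheses of [3], we show that:

- the two parts of [3, Theorem 4.6] are cases of a single inequality, whose proof needs only two finite geometric sums and the decay of matrix powers in place of the Cauchy integral;
- the basis-dependent estimate [3, Theorem 4.4] needs neither the second Arnoldi decomposition nor the rank lemma from which it was derived.

The splitting and the comparison polynomials are those of [3], and largely appear in the statement of the theorem. Averaging resolvents over roots of unity to avoid complex analysis is an old device, used by Rickart [7] for the spectral radius formula. The identity we use is the classical interpolation formula at roots of unity; its relation to discretized Cauchy integrals is discussed by Austin, Kravanja and Trefethen [1]. Our contribution is the resulting proof. The original argument for [3, Theorem 4.6] is not long, and there the main saving is in prerequisites. For [3, Theorem 4.4] it is in length.

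Section 2 fixes the setting. The two estimates are proved, independently of each other, in Section 3, with the main theorem in Section 3.2. No result of [3] is used, and the error estimates of [3, Section 5] are not considered.

**1.1. Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $A^+$ for the Moore–Penrose pseudoinverse. We write $K_k(A,v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$. The set $\mathbb P_k$ consists of the complex polynomials $p$ with $\deg p\le k$ and $p(0)=1$.

## 2. The GMRES algorithm for block triangular systems

Throughout, arithmetic is exact and the starting guess is zero. The $k$th GMRES residual for (1.1) then satisfies

$$
\|r_k\|=\min_{d\in K_k(B,c)}\|c-Bd\|=\min_{p\in\mathbb P_k}\|p(B)c\|.\tag{2.1}
$$

This is the only property of the algorithm that we use, and it is meaningful also for singular $B$.

We assume that

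$$
L_1\text{ is nonsingular},\qquad L_1P-PL_2=-G\ \text{ for some matrix }P.\tag{2.2}
$$

Both conditions hold in [3], where every eigenvalue of $L_1$ is larger in modulus than every eigenvalue of $L_2$. Put

$$
X_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad X_2=\begin{bmatrix}P\\I\end{bmatrix},\qquad u=c^{(1)}-Pc^{(2)}.
$$

The vector $u$ is written $Y_1^*c$ or $u^{(1)}$ in [3]. Since $BX_1=X_1L_1$, $BX_2=X_2L_2$ and $c=X_1u+X_2c^{(2)}$, every polynomial $p$ satisfies

$$
p(B)c=X_1\,p(L_1)u+X_2\,p(L_2)c^{(2)}.\tag{2.3}
$$

DEFINITION 2.1. *The grade polynomial is the monic polynomial $q$ of least degree with $q(L_1)u=0$. Its degree $m_*$ is the grade of $L_1$ with respect to $u$.*

For $0\le\ell\le m_*$ and $j\ge0$, let

$$
s^{(1)}_\ell=\phi_\ell(L_1)u,\qquad s^{(2)}_j=\psi_j(L_2)c^{(2)},\qquad \phi_\ell\in\mathbb P_\ell,\quad \psi_j\in\mathbb P_j,
$$

be the GMRES residuals for the systems $L_1x=u$ and $L_2x=c^{(2)}$. As $L_1$ is nonsingular, $q(0)\ne0$, for otherwise $q(z)/z$ would also annihilate $u$. Hence

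$$
\phi_{m_*}=q/q(0),\qquad s^{(1)}_{m_*}=0.\tag{2.4}
$$

## 3. Estimating the residual

**3.1. An estimate in terms of a Krylov basis.** We begin with [3, Theorem 4.4]. Let $X=[X_1,X_2]$, which is unit upper triangular. In [3] the matrix $V$ below is the orthonormal factor in the thin QR decomposition of $X^{-1}W$, where $W$ is the Arnoldi basis of $K_{m_*}(B,c)$. The proof uses only its range.

THEOREM 3.1. *Assume (2.2) and $m_*\ge1$. Let the columns of $V$ span $X^{-1}K_{m_*}(B,c)$, and let $V^{(1)}$, $V^{(2)}$ be its upper and lower blocks. Then*

$$
\|r_{m_*}\|\le\|X_2\|\Big(\|L_2V^{(2)}\|\,\|(L_1V^{(1)})^+\|\,\|u\|+\|c^{(2)}\|\Big).\tag{3.1}
$$

*Proof.* The residuals competing in (2.1) at step $m_*$ are the vectors

$$
c-BXVy=X_1\big(u-L_1V^{(1)}y\big)+X_2\big(c^{(2)}-L_2V^{(2)}y\big).
$$

One of them is $\phi_{m_*}(B)c$, whose $X_1$-component vanishes by (2.3) and (2.4). So $u$ lies in the range of $L_1V^{(1)}$, and the choice $y=(L_1V^{(1)})^+u$ removes the first term. Taking the norm of the second gives (3.1). $\square$

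We have $\|X_2\|\le1+\|P\|$, and the standing assumption $\|c^{(2)}\|\le\|c^{(1)}\|$ of [3] gives $\|u\|\le(1+\|P\|)\|c^{(1)}\|$. With these two substitutions (3.1) becomes exactly the bound [3, (4.12)].

**3.2. The main residual estimate.** Parts i) and ii) of the next theorem make up [3, Theorem 4.6]. The proof uses one textbook fact: $T^N\to0$ if all eigenvalues of the matrix $T$ have modulus less than one [6, Theorem 5.6.12].¹

THEOREM 3.2. *Assume (2.2), and let all eigenvalues of $L_2$ lie strictly inside the circle $\Delta_2=\{z:|z|=\rho\}$. Given $k\ge0$, put $\ell=\min(k,m_*)$, $j=k-\ell$, and*

$$
\gamma_\ell=\max_{z\in\Delta_2}|\phi_\ell(z)|=\max_{z\in\Delta_2}\prod_i\frac{|\theta_i-z|}{|\theta_i|},
$$

*where the $\theta_i$ are the roots of $\phi_\ell$. Then*

$$
\|r_k\|\le\|s^{(1)}_\ell\|+\rho\,\gamma_\ell\,\|X_2\|\max_{z\in\Delta_2}\|(zI-L_2)^{-1}s^{(2)}_j\|.\tag{3.2}
$$

*In particular:*

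*i) If $k<m_*$, then*

$$
\|r_k\|\le\|s^{(1)}_k\|+\|X_2\|\,\gamma_k\,\tau,\qquad \tau=\rho\max_{z\in\Delta_2}\|(zI-L_2)^{-1}c^{(2)}\|.
$$

*ii) If $k=m_*+j$ with $j\ge0$, then*

$$
\|r_k\|\le\rho\,\gamma_{m_*}\|s^{(2)}_j\|\,\|X_2\|\max_{z\in\Delta_2}\|(zI-L_2)^{-1}\|.
$$

*Proof.* Take $p=\phi_\ell\psi_j\in\mathbb P_k$. Either $j=0$ or $s^{(1)}_\ell=0$, so $p(L_1)u=s^{(1)}_\ell$. By (2.1) and (2.3),

$$
\|r_k\|\le\|s^{(1)}_\ell\|+\|X_2\|\,\|\phi_\ell(L_2)s^{(2)}_j\|.\tag{3.3}
$$

Let $N>\ell$, and let $z$ run over the $N$ solutions of $z^N=\rho^N$. For $0<|h|<N$ the geometric sum $\sum_z z^h$ vanishes. Thus, for $0\le i<N$, the coefficient of degree $i$ in $\phi_\ell$ is $\frac1N\sum_z\phi_\ell(z)z^{-i}$, and a second geometric sum gives

$$
\phi_\ell(L_2)=\frac1N\sum_z\phi_\ell(z)\sum_{i=0}^{N-1}(L_2/z)^i
=\big(I-(L_2/\rho)^N\big)\,\frac1N\sum_z z\,\phi_\ell(z)\,(zI-L_2)^{-1}.\tag{3.4}
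$$

Since $|z\phi_\ell(z)|\le\rho\gamma_\ell$,

$$
\|\phi_\ell(L_2)s^{(2)}_j\|\le\|I-(L_2/\rho)^N\|\;\rho\,\gamma_\ell\max_{z\in\Delta_2}\|(zI-L_2)^{-1}s^{(2)}_j\|.
$$

The first factor tends to one as $N\to\infty$, so (3.3) yields (3.2). Part i) follows from $s^{(2)}_0=c^{(2)}$, and part ii) from $s^{(1)}_{m_*}=0$. $\square$

¹ This needs no complex analysis. Bring $T$ to upper triangular form and conjugate by $\operatorname{diag}(1,\varepsilon,\varepsilon^2,\dots)$. For small $\varepsilon$ the resulting matrix has norm less than one.

The requirement that $\Delta_2$ enclose the eigenvalues of $L_2$ is needed only for the limit. Stopping before the limit, we obtain from (3.3) and (3.4)

$$
\|r_k\|\le\|s^{(1)}_\ell\|+\|X_2\|\,\|I-(L_2/\rho)^N\|\;\frac{\rho}{N}\sum_{z^N=\rho^N}|\phi_\ell(z)|\,\|(zI-L_2)^{-1}s^{(2)}_j\|.\tag{3.5}
$$

Under (2.2), this holds for every $\rho>0$ and $N>\ell$ such that none of the $N$ points is an eigenvalue of $L_2$. It replaces the maximum over a circle by an average over as few as $\ell+1$ shifted systems. The price is the factor $\|I-(L_2/\rho)^N\|$, which is at most $1+2^{-N}$ when $\rho\ge2\|L_2\|$.

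The following example shows how much analysis the statement of the theorem already contains.

EXAMPLE 3.3. Let $f\in\mathbb P_m$ have degree $m\ge1$. Let $L_1$ be the companion matrix of its monic multiple, and let $c^{(1)}$ be a cyclic vector for $L_1$. Take $G=0$, the $1\times1$ block $L_2=0$, and $c^{(2)}=\delta>0$. Then $P=0$, $m_*=m$, $\phi_m=f$ and $\|r_m\|=\delta$. Part ii) with $j=0$ reads

$$
\delta\le\delta\max_{|z|=\rho}|f(z)|.
$$

Any proof of Theorem 3.2 therefore also proves the maximum principle $|f(0)|\le\max_{|z|=\rho}|f(z)|$ for polynomials. In this case (3.4) reduces to the familiar fact that $f(0)$ is the mean of $f$ over the vertices of a regular $N$-gon centered at the origin, for $N>m$. Letting $\rho\to0$ shows, moreover, that the bound in ii) cannot be multiplied by any universal constant less than one. ■

## 4. Conclusions

Under (2.2), both residual theorems of Eldén and Simoncini follow from the minimal residual property and the identity (2.3). The basis-dependent estimate needs only one further choice of coefficient vector. The main estimate, for a circle enclosing the eigenvalues of $L_2$, needs the finite identity (3.4) and the decay of $(L_2/\rho)^N$, and one argument covers both phases of the iteration with the original constants.
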